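# On the Data Consumption Cost of Certainty: Frugal Learning and $\Sigma^0_3$ Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin, Sharma and Stephan call a learner frugal if it stores only finitely many members of any sequence of data, and they measure its data consumption by an ordinal. We ask which indexed families can be learnt frugally, and how large that ordinal can be forced to be, when the learner is limited by its memory and not by computability. We characterize frugal learnability, with and without mind changes, by a game played with a stack, and prove that both properties are $\Game\Sigma^0_3$-complete. The optimal mind change bound of an indexed family is always a recursive ordinal. In contrast, the optimal data consumption complexities have as their supremum the much larger ordinal $\eta_0$ associated with $\Sigma^0_3$ games, and they leave gaps below it. Costs of this size can arise from a single mind change: for every $\gamma<\eta_0$, some indexed family of finite sets is learnable with one mind change and two stored data, and is frugally learnable with no mind change, but only with a data consumption greater than $\gamma$.

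## 1 Introduction

Someone who takes notes has to decide whether a fact is worth recording before knowing which questions will be asked. If everything is recorded, the notes grow for ever. If a fact is left out, a later observation may reveal that it was the only one that mattered. Martin, Sharma and Stephan [18] study this situation in Gold's paradigm of identification in the limit [11]. Their learners either store an incoming datum for good or discard it, and base their hypotheses on the stored data alone. A learner that never stores infinitely many data is *frugal*, and has an ordinal *data consumption complexity*, or DC complexity. They show that every recursive ordinal is the optimal DC complexity of some class, and that allowing mind changes can lower this complexity, for instance from $\omega\times k$ to $2k$.

An example shows what can prevent frugality. Take new symbols $a_0,a_1,\ldots$ and, for every $n$, the two languages $\{0,\ldots,n,a_n\}$ and $\{0,\ldots,n+1,a_n\}$. A learner that has seen $a_n$ knows that only $n+1$ matters. But $a_n$ may come last. So a learner that reads $0,1,2,\ldots$ has to store every positive number, and the class is not frugally learnable. The obstacle has nothing to do with computability: information is lost before its relevance is known.

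In this paper we ask when this obstacle can be overcome, and at what cost. To isolate it, we consider indexed families and do not require learners to be computable. The corresponding questions for learners with full memory have well known answers. Learnability is characterized by the existence of tell-tales [1], an arithmetical condition. For computable learners too, the standard criteria have arithmetical index sets [3]. The optimal mind change bound of a class is a Cantor–Bendixson rank, its accumulation order [17]. For an indexed family the derivative involved is arithmetical, so having a mind change bound is a $\Pi^1_1$ property, and the optimal bound is a recursive ordinal.

Learners with limited memory have been studied extensively, see for example [13,14,15,16]. Closest to frugality are confident iterative learning [10] and ordinal-bounded example memory, for which Carlucci, Jain and Stephan [7] prove a hierarchy theorem over the notations for recursive ordinals. To our knowledge, frugal learnability has not been characterized, and only recursive ordinals have been exhibited as the memory requirements of indexed families.

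We show that data consumption behaves very differently from mind changes. Deciding whether an indexed family is frugally learnable is exactly as hard as deciding who wins an infinite game with a $\Sigma^0_3$ winning condition. Hence no arithmetical, $\Pi^1_1$ or $\Sigma^1_1$ condition characterizes frugality. Moreover, the ordinals that indexed families require are cofinal in the ordinal $\eta_0$ that Welch [20] has associated with those games.

Infinite games have been used to characterize learnability by Bousquet et al. [5], whose games are open. Winning conditions of level $\Sigma^0_3$ for games with a stack were introduced by Cachat, Duparc and Thomas [6] in the decidable setting of pushdown automata. Our hardness proof lets a player resume a game from earlier positions, an idea found in Coquand's backtracking games [8].

Section 2 describes the model. Section 3 characterizes frugal learnability for arbitrary classes. Section 4 contains the completeness result. Section 5 determines the supremum of the DC complexities of indexed families and shows that there are gaps below it. Section 6 shows that these costs can disappear once the learner may change its mind, read a fat text, or forget. Section 7 concludes.

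## 2 Model description

Data are natural numbers, and finite objects are identified with their codes. For finite sequences, $u\subseteq v$ means that $u$ is an initial segment of $v$, $u\star x$ is $u$ followed by $x$, and $\mathrm{cnt}(u)$ is the set of numbers in $u$. A *tree* is a nonempty subset $T$ of $\mathbb N^\star$ closed under initial segments. If $T$ is well founded, its *rank* is $\mathrm{rk}(())$, where $\mathrm{rk}(u)=\sup\{\mathrm{rk}(u\star x)+1:u\star x\in T\}$.

A *language* is a nonempty r.e. set. A *text* for $L$ is an infinite sequence over $L\cup\{\sharp\}$ in which every member of $L$ occurs. It is *fat* if every member of $L$ occurs infinitely often. A *learner* is a partial function from finite sequences to r.e. indexes. **Learners need not be computable unless this is stated.** A learner *identifies* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, it outputs one and the same index for $L$ on almost all initial segments. It makes *no mind change* if it never outputs distinct indexes on a sequence and on an extension of that sequence.

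We call $e$ a *family index* if the $e$th partial recursive function $\varphi_e$ is total and all the sets $\{x:\varphi_e(i,x)=1\}$, $i\in\mathbb N$, are nonempty. The class $\mathcal F_e$ of these sets is then an *indexed family*.

**Definition 1** *A* filter *is a function $F$ that maps every finite $S\subseteq\mathbb N$ to a subset $F(S)$ of $\mathbb N\setminus S$. Its* memory function *is given by $h_F(())=\emptyset$ and*

$$h_F(\sigma\star x)=\begin{cases}h_F(\sigma)\cup\{x\}&\text{if }x\in F(h_F(\sigma)),\\ h_F(\sigma)&\text{otherwise.}\end{cases}$$

*We say that $x$ is* stored *in the first case and* discarded *in the second. A* run *of $F$ is a finite sequence all of whose entries are stored. If the tree of runs is well founded, then $F$ is* frugal *and the rank of that tree is the* DC complexity *of $F$. A learner is* based on *$F$ if it is of the form $g\circ h_F$ for some partial function $g$.*

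**Definition 2** *We denote by $\mathrm{dc}(\mathcal L)$ the least DC complexity of a frugal filter on which some learner that identifies $\mathcal L$ is based. It is undefined if there is no such filter. We define $\mathrm{dc}_0(\mathcal L)$ in the same way for identification with no mind change, and $\mathrm{dc}_{\rm fat}(\mathcal L)$ for identification from fat texts.*

Apart from computability, this is the model of [18], with two conventions made explicit. First, the decision to store a datum depends only on that datum and on the stored set. Definition 1 of [18] does not say so, but this is the model described in the introduction of that paper and used in its Property 8. Second, storing at most $n$ data counts as complexity at most $n$, as in the examples of [18]. The formal definition given there adds 1, which affects only the constant 2 in our results.

A set $E\subseteq\mathbb N$ is $\Game\Sigma^0_3$ if there is a (lightface) $\Sigma^0_3$ set $Z\subseteq\mathbb N\times\mathbb N^{\mathbb N}$ with the following property: $e\in E$ iff player I has a strategy that ensures $(e,z)\in Z$ when players I and II alternately choose the entries of $z$. It does not matter who starts. These games are determined [9]. The class $\Game\Sigma^0_3$ contains all $\Pi^1_1$ sets and all $\Sigma^1_1$ sets. It is closed under many-one reductions and has a universal set, so it is not closed under complements. Completeness refers to many-one reductions. See [19] for background.

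## 3 A characterization of frugality

A text can hide any finite number of data from a learner, by presenting each of them at a moment when it is discarded. So a learner can count on storing a new member of a subset $X$ of the target for two reasons: it currently accepts infinitely many members of $X$, or there is a member of $X$ that it has been ready to accept all along. This suggests the next definition.

**Definition 3** *Given a tree $T$ and $u\in T$, put*

$$A_T(u)=\{x:u\star x\in T\},\qquad B_T(u)=\bigcap_{v\subseteq u}A_T(v).$$

*We say that $u$* catches *a set $X$ if $X\cap A_T(u)$ is infinite or $X\cap B_T(u)$ is nonempty.*

*A* demand *is a pair $(C,X)$ of subsets of $\mathbb N$ with $X\neq\emptyset$. A* sieve *for a set $\mathcal S$ of demands is a well founded tree $T$ such that for all $u\in T$ and $(C,X)\in\mathcal S$, if $\mathrm{cnt}(u)\subseteq C$ then $u$ catches $X$. A* weak sieve *is defined in the same way, with "$u$ catches $X$" replaced by "$X\cap A_T(u)\neq\emptyset$."*

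Note that $u$ catches $X\cup Y$ iff it catches $X$ or $Y$. With $L,L'$ ranging over distinct members of $\mathcal L$, put

$$\mathcal S(\mathcal L)=\{(L\cap L',\,L\cup L')\},\qquad \mathcal S_0(\mathcal L)=\{(L\cap L',\,L)\}.$$

The nodes of a sieve record the order of the data, whereas a learner only holds a set. Still, sieves capture frugality:

**Proposition 4** *For every class $\mathcal L$ of languages:*

1. *$\mathrm{dc}(\mathcal L)$ is defined iff $\mathcal S(\mathcal L)$ has a sieve;*
2. *$\mathrm{dc}_0(\mathcal L)$ is defined iff $\mathcal S_0(\mathcal L)$ has a sieve;*
3. *$\mathrm{dc}_{\rm fat}(\mathcal L)$ is defined iff $\mathcal S(\mathcal L)$ has a weak sieve.*

*In each case, a suitable frugal filter can be computed from the (weak) sieve.*

**PROOF.** Let $F$ be a frugal filter, let $T$ be its tree of runs, and let $M=g\circ h_F$. Then $A_T(u)=F(\mathrm{cnt}(u))$ for all $u\in T$.

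Suppose that $u\in T$, $\mathrm{cnt}(u)\subseteq L\in\mathcal L$, and $u$ does not catch $L$. For each of the finitely many $x\in L\cap A_T(u)$, choose $v\subseteq u$ with $x\notin A_T(v)$ and insert $x$ in $u$ just after $v$. Continue with an enumeration of $L\setminus A_T(u)$, padded with $\sharp$. This is a text for $L$ on which only the original entries of $u$ are stored. So if $M$ identifies $\mathcal L$, then $M(u)$ is an index for $L$.

This cannot hold for two distinct languages, hence $T$ is a sieve for $\mathcal S(\mathcal L)$. If moreover $M$ makes no mind change, then no $L'\neq L$ in $\mathcal L$ includes $\mathrm{cnt}(u)$, since otherwise $u$ would begin a text for $L'$. Hence $T$ is then a sieve for $\mathcal S_0(\mathcal L)$.

If $M$ identifies $\mathcal L$ from fat texts, $\mathrm{cnt}(u)\subseteq L\in\mathcal L$ and $L\cap A_T(u)=\emptyset$, then following $u$ with a fat text for $L$ shows that $M(u)$ is an index for $L$. So in that case $T$ is a weak sieve for $\mathcal S(\mathcal L)$.

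For the converse, let $T$ be any well founded tree. For $S\subseteq\mathbb N$ and $u\in T$, put $\mu_S(u)=\min(S\cap A_T(u))$, with $\min\emptyset=\infty$. Call $(x_1,\ldots,x_n)\in T$ *$S$-active* if

$$x_{i+1}\le\mu_S((x_1,\ldots,x_i))<\infty\quad\text{for all }i<n.$$

The $S$-active nodes form a finitely branching well founded tree, so there are finitely many of them. Let $s(S)$ be the node obtained by starting from $()$ and replacing $u$ by $u\star\mu_S(u)$ as long as $\mu_S(u)<\infty$. This node is $S$-active, its content is included in $S$, and $\mu_S(s(S))=\infty$. For finite $S$, define

$$F(S)=\{x:\ x\in A_T(u)\text{ and }x<\mu_S(u)\text{ for some }S\text{-active }u\}.$$

Then $F$ is a filter, and it is computable from $T$.

To see that $F$ is frugal, suppose that along some sequence the memory takes the values $S_0\subset S_1\subset\cdots$, with union $Y$. Choose $n$ such that $S_n$ contains all finite values of $\mu_Y$ on $Y$-active nodes. Then $\mu_{S_n}$ and $\mu_Y$ agree on these nodes. By induction on length, the $S_n$-active nodes are exactly the $Y$-active nodes. Hence $F(S_n)\cap Y=\emptyset$, which contradicts $S_n\subset S_{n+1}$.

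Now consider a text for a language $L$. Let $S$ be the final memory and put $s=s(S)$. We claim that $s$ does not catch $L$. Since $A_T(s)\subseteq F(S)$, no member of $A_T(s)$ occurs after the memory has become $S$. So $L\cap A_T(s)$ is finite, and it is empty if the text is fat.

Let $x\in L\cap A_T(s)$. Then $x\notin S$, so $x$ was discarded when the memory was some $S'\subseteq S$. Let $v$ be the shortest initial segment of $s$ with $\mu_{S'}(v)=\infty$. It exists because $\mu_{S'}(s)=\infty$. For every proper initial segment $w$ of $v$, the entry of $s$ that follows $w$ is $\mu_S(w)\le\mu_{S'}(w)<\infty$. Thus $v$ is $S'$-active and $A_T(v)\subseteq F(S')$. It follows that $x\notin A_T(v)$, so $x\notin B_T(s)$. This proves the claim.

Fix one index for each member of $\mathcal L$, and suppose that $L\in\mathcal L$.

- If $T$ is a sieve for $\mathcal S(\mathcal L)$, then $L$ is the only member of $\mathcal L$ that includes $\mathrm{cnt}(s)$ and is not caught by $s$. So $S$ determines $L$, and we let $g(S)$ be its index.
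- If $T$ is a weak sieve for $\mathcal S(\mathcal L)$ and the text is fat, then $L$ is the only member of $\mathcal L$ that includes $\mathrm{cnt}(s)$ and is disjoint from $A_T(s)$. We define $g$ accordingly.
- If $T$ is a sieve for $\mathcal S_0(\mathcal L)$, then $L$ is the only member of $\mathcal L$ that includes $\mathrm{cnt}(s)$, hence the only one that includes $S$. Let $g$ be defined exactly on the finite sets included in a unique member of $\mathcal L$, and return the index of that member. As the memory only grows, there is no mind change. ∎

The existence of a sieve can be expressed by a game with perfect information.

**Definition 5** *The* stack game *for a set $\mathcal S$ of demands is played by Selector and Spoiler. They maintain a stack $u\in\mathbb N^\star$, initially empty. Each round has three steps.*

1. *Spoiler chooses a number $k$ and a demand $(C,X)\in\mathcal S$ with $\mathrm{cnt}(u)\subseteq C$. He loses if there is no such demand.*
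2. *Selector answers with some $x\in X$.*
3. *Spoiler chooses $v\subseteq u$, and must choose $v=u$ if $x\geq k$. The stack becomes $v\star x$.*

*Spoiler wins an infinite play iff the length of the stack tends to infinity. In the* weak *stack game, he must always choose $v=u$.*

Cutting the stack back to $v$ corresponds to moving $x$ to an earlier place in the text.

**Example 6** *Consider $\mathcal S(\mathcal L)$ for the class $\mathcal L$ of the introduction. When the stack $u$ consists of numbers at most $n$, Spoiler repeatedly plays the demand given by the two languages that contain $a_n$, with $k$ larger than the codes of all their members. He keeps every answer on the stack until Selector answers $n+1$. He then makes the stack $u\star(n+1)$ and starts again. This strategy wins.*

**Proposition 7** *A set $\mathcal S$ of demands has a (weak) sieve iff Selector has a winning strategy in the (weak) stack game for $\mathcal S$.*

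**PROOF.** Let $T$ be a sieve. Selector keeps the stack $u$ in $T$ by answering with some $x\in X$ such that either $x\in B_T(u)$, or $x\in A_T(u)$ and $x\geq k$. If the length of the stack tended to infinity, every entry would eventually stop changing, and the limit would be an infinite branch of $T$. So she wins.

Conversely, fix a winning strategy for Selector. A *history* is a finite sequence of complete rounds in which she follows it. Let $\mathrm{st}(r)$ be the stack at the end of history $r$. Call a history $r'$ a *child* of $r$ if:

- $r'$ properly extends $r$;
- every stack produced in $r'$ after $r$ is longer than $\mathrm{st}(r)$;
- $\mathrm{st}(r')$ has exactly one more entry than $\mathrm{st}(r)$.

In that case $\mathrm{st}(r')$ is of the form $\mathrm{st}(r)\star x$.

We define a tree $T$ and histories $r_u$, $u\in T$, with $\mathrm{st}(r_u)=u$. Let $r_{()}$ be the empty history. Put $u\star x$ in $T$ iff $r_u$ has a child with stack $u\star x$, and let $r_{u\star x}$ be one such child. By induction:

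(∗) if $v\subseteq u\in T$, then $r_u$ extends $r_v$, and all stacks produced in $r_u$ after $r_v$ are longer than $v$.

By (∗), an infinite branch of $T$ would yield a play that follows the strategy and in which the length of the stack tends to infinity. Hence $T$ is well founded.

Let $u\in T$, let $(C,X)\in\mathcal S$ with $\mathrm{cnt}(u)\subseteq C$, and let $k\in\mathbb N$. Let $x\in X$ be Selector's answer when Spoiler plays $k$ and $(C,X)$ after $r_u$. For every legal choice of $v$ in step 3, the resulting history is a child of $r_v$ by (∗), so $x\in A_T(v)$. Thus $x\in A_T(u)$, and $x\in B_T(u)$ if $x<k$. As $k$ is arbitrary, $u$ catches $X$.

For the weak game, use the same arguments with $v=u$ throughout and any answer in $X\cap A_T(u)$. ∎

## 4 Frugality versus $\Sigma^0_3$ games

We now show that every $\Sigma^0_3$ game can be turned into a learning problem. We use a standard normal form.

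**Definition 8** *A* position *is a binary sequence of even length, and a* colouring *is a function $c$ from positions to $\mathbb N$. In each round of the game $\Gamma(c)$, player II chooses a bit and then player I chooses a bit. With $p_n$ denoting the position after $n$ rounds, I wins iff $\liminf_n c(p_n)<\infty$.*

**Property 9** *For every $\Game\Sigma^0_3$ set $E$, there are uniformly recursive colourings $c_e$ such that $e\in E$ iff I has a winning strategy in $\Gamma(c_e)$.*

**PROOF.** Let the players spell each move $m$ as $1^m0$, ignoring the opponent's bits meanwhile, and let a player who never completes a move lose. Never completing a move is a $\Sigma^0_2$ condition, so the winning condition of I remains $\Sigma^0_3$. It can therefore be written as "there is an $i$ such that $H(e,i,p_n)$ holds for infinitely many $n$," with $H$ recursive. Let $c_e(p)$ be the least $i$ below the length of $p$ such that $H(e,i,p)$ holds, or the length of $p$ if there is none. ∎

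In a stack game Spoiler may choose any demand compatible with the stack, so we cannot force him to follow a single play of $\Gamma(c)$. We make him offer a move at each of several positions, and let Selector decide which of them to continue.

**Definition 10** *Let $c$ be a colouring. A* record *is a pair $(p,n)$ where $p$ is a position and $n\in\mathbb N$ is its* date. *A record $(q,m)$* overrides *$(p,n)$ if $n<m$, $q$ properly extends $p$, and $c(q)\le c(p)$. A set of records is* clean *if none of its members overrides another.*

*A* task *is a triple $t=(C_t,a,m)$ where:*

- *$C_t$ is a finite clean set of records;*
- *$a$ assigns a bit to the empty position and to every position that occurs in $C_t$;*
- *$m$ is a number greater than all dates in $C_t$.*

*We put*

$$\Delta_t=\{(p\star a(p)\star b,\ m):p\in\mathrm{dom}(a),\ b\in\{0,1\}\},$$

*and denote by $\mathcal S_c$ the set of all demands $(C_t,\Delta_t)$.*

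**Proposition 11** *Player I has a winning strategy in $\Gamma(c)$ iff $\mathcal S_c$ has a sieve.*

**PROOF.** By Proposition 7, it suffices to consider the stack game for $\mathcal S_c$.

Suppose that $\pi$ is a winning strategy for I. Put $p_0=()$. Selector's answer in round $n$ will be a record $(p_n,m_n)$. Let Spoiler play the demand of $t=(C_t,a,m)$ in round $n+1$. Then $p_n\in\mathrm{dom}(a)$: this is clear for $n=0$, and otherwise $(p_n,m_n)$ is the top of the stack and so belongs to $C_t$. Selector answers with

$$p_{n+1}=p_n\star a(p_n)\star\pi(p_n\star a(p_n)),\qquad m_{n+1}=m.$$

Assume that the play is infinite. Then the $p_n$ are the positions of a play of $\Gamma(c)$ that follows $\pi$, and the dates $m_n$ increase. The stack after round $n$ is a subsequence of Selector's answers that ends with $(p_n,m_n)$. It is included in the clean set played in the next round, so the colours of its positions are strictly increasing. Its length is therefore at most $c(p_n)+1$. Since $\liminf_n c(p_n)<\infty$, Selector wins.

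Suppose now that I has no winning strategy. By determinacy, II has a winning strategy $\rho$. Spoiler will ensure that at the start of round $m$, the stack $u$ is clean, its dates are smaller than $m$, and its positions are consistent with $\rho$.

In round $m$ he plays the demand of the task $t=(\mathrm{cnt}(u),a,m)$, where $a$ is the appropriate restriction of $\rho$, and takes $k>\max\Delta_t$. Selector's answer $x$ has date $m$ and a position consistent with $\rho$. Spoiler lets $v$ be the longest initial segment of $u$ that has no entry overridden by $x$. No entry of $v$ overrides $x$, because of the dates. So $v\star x$ has the required properties, and the play is infinite.

Assume for a contradiction that the lengths of the stacks have a finite lower limit $\ell$. Then $\ell\geq1$, and from some round on all stacks have length at least $\ell$. Consider any later round. If the new stack is longer than $\ell$, the $\ell$th entry is unchanged. If the new stack has length $\ell$, then by the choice of $v$ its $\ell$th entry overrides the previous $\ell$th entry.

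The second case occurs infinitely often. So there is an infinite sequence of records, each overriding the one before, whose positions are consistent with $\rho$. These positions form a strictly increasing chain with nonincreasing colours. Their union is a play that follows $\rho$ and is won by I, which is impossible. Hence Spoiler's strategy wins. ∎

It remains to pass from demands to languages. For each task $t$ take two new data $t^0$ and $t^1$, called *tags*. Tags are pairwise distinct and distinct from records. Put

$$P_t=C_t\cup\{t^0\},\qquad Q_t=P_t\cup\Delta_t,\qquad R_t=P_t\cup\{t^1\}.$$

Let $\mathcal L_c$ consist of all sets $P_t$ and $Q_t$, and let $\mathcal K_c$ consist of all sets $Q_t$ and $R_t$. Since $\Delta_t$ is nonempty and disjoint from $C_t$, the three sets are distinct and $P_t=P_t\cap Q_t=Q_t\cap R_t$. If $c$ is recursive, both classes are indexed families of finite sets, and family indexes for them can be computed from an index for $c$.

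**Proposition 12** *For every colouring $c$, the following are equivalent:*

- *I has a winning strategy in $\Gamma(c)$;*
- *$\mathrm{dc}(\mathcal L_c)$ is defined;*
- *$\mathrm{dc}_0(\mathcal K_c)$ is defined.*

**PROOF.** By Propositions 4 and 11, it suffices to compare sieves for $\mathcal S_c$, $\mathcal S(\mathcal L_c)$ and $\mathcal S_0(\mathcal K_c)$.

Let $T$ be a sieve for $\mathcal S(\mathcal L_c)$ or for $\mathcal S_0(\mathcal K_c)$. Both sets contain all demands $(P_t,Q_t)$. Let $u\in T$ with $\mathrm{cnt}(u)\subseteq C_t$. Since $T$ is well founded, $u$ extends to some $w\in T$ with $\mathrm{cnt}(w)\subseteq P_t$ and $A_T(w)\cap P_t=\emptyset$. As $w$ catches the finite set $Q_t$, there is an $x\in Q_t\cap B_T(w)$. Then $x\notin P_t$, so $x\in\Delta_t\cap B_T(u)$. Hence $T$ is a sieve for $\mathcal S_c$.

Conversely, let $T$ be a sieve for $\mathcal S_c$. We may delete all nodes that contain a datum other than a record. Obtain $T'$ from $T$ by adding, for all $u\in T$ and all tasks $t$, the nodes

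$$u\star t^0,\qquad u\star t^1,\qquad u\star t^0\star x\ \text{ for }x\in\Delta_t\cup\{t^1\}.$$

Then $T'$ is well founded. Consider a node of $T'$ whose content is included in two distinct members of $\mathcal L_c$, or in two distinct members of $\mathcal K_c$.

*Case 1: the node is some $u\in T$.* Then $B_{T'}(u)$ contains all tags, so $u$ catches every member of either class.

*Case 2: the node contains a tag of a task $t$.* Then both languages come from $t$, and their intersection is $P_t$. So the node is $u\star t^0$ for some $u\in T$ with $\mathrm{cnt}(u)\subseteq C_t$. Since $\Delta_t$ is finite, there is an $x\in\Delta_t\cap B_T(u)$. Both $x$ and $t^1$ belong to $B_{T'}(u\star t^0)$, so the node catches $Q_t$ and $R_t$.

Hence $T'$ is a sieve for both $\mathcal S(\mathcal L_c)$ and $\mathcal S_0(\mathcal K_c)$. ∎

We can now state the main result:

**Proposition 13** *The set of family indexes $e$ such that $\mathrm{dc}(\mathcal F_e)$ is defined is $\Game\Sigma^0_3$-complete. So is the set of family indexes $e$ such that $\mathrm{dc}_0(\mathcal F_e)$ is defined. In both cases, families of finite sets suffice for hardness.*

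**PROOF.** Hardness follows from Property 9 and Proposition 12.

For membership, use Propositions 4 and 7. Let Spoiler specify a demand by giving the numbers of two languages of the family, together with a datum that belongs to exactly one of them. All moves are then natural numbers, and if $e$ is a family index, their legality is decidable uniformly in $e$. Declare Selector the winner iff $e$ is a family index and either Spoiler is the first to break a rule, or no rule is broken and

$$\exists\ell\ \forall n\ \exists n'>n\ (\text{the stack after round }n'\text{ has length at most }\ell).$$

Being a family index is $\Pi^0_2$, so this winning condition is $\Sigma^0_3$. ∎

## 5 The DC complexities of indexed families

We write $\mathbf L_\alpha$ for the levels of the constructible hierarchy, and $\eta_0$ for the closure ordinal of monotone $\Game\Sigma^0_3$ inductive definitions. We need only the following facts, from Theorems 2.7 and 2.17 of [20], their proofs, and Corollary 2.18 of that paper.

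**Fact 14 (Welch)** *There is a countable ordinal $\beta_0>\eta_0$ such that:*

1. *the ordinals $\alpha<\beta_0$ with $\mathbf L_\alpha\prec_{\Sigma_1}\mathbf L_{\beta_0}$ are unbounded in $\beta_0$, the least of them is $\eta_0$, and no $\mathbf L_\alpha$ with $\alpha<\eta_0$ has the same $\Sigma_1$ theory as $\mathbf L_{\beta_0}$;*
2. *if I has a winning strategy in a game where her winning condition is $\Sigma^0_3$, then she has one in $\mathbf L_{\eta_0}$;*
3. *every subset of $\mathbb N$ in $\mathbf L_{\eta_0}$ is $\Game\Sigma^0_3$.*

We also use some standard facts on admissible sets [2]. Every $\alpha<\beta_0$ with $\mathbf L_\alpha\prec_{\Sigma_1}\mathbf L_{\beta_0}$ is admissible and a limit of admissible ordinals. In particular $\eta_0$ is much larger than $\omega_1^{ck}$, the first nonrecursive ordinal. By the minimality in (1), $\mathbf L_{\eta_0}$ is pointwise definable. So $\eta_0$ is countable in $\mathbf L_{\beta_0}$, and by $\Sigma_1$-elementarity every smaller ordinal is countable in $\mathbf L_{\eta_0}$. Finally, if $\lambda$ is a limit of admissible ordinals, then $\mathbf L_\lambda$ evaluates $\Sigma^1_1$ statements correctly, and contains every subset of $\mathbb N$ that is $\Sigma^1_1$ in one of its reals.

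**Property 15** *There is a $\Sigma^1_1$ relation $\Theta(e,w)$ such that whenever $w$ is a well-ordering of $\mathbb N$ of type $\gamma$, $\Theta(e,w)$ holds iff $e$ is a family index and $\mathrm{dc}(\mathcal F_e)$ is defined and smaller than $\gamma$. The same is true of $\mathrm{dc}_0$.*

**PROOF.** Given a filter $F$, call $S$ a *limit on $L$* if $h_F$ converges to $S$ on some text for $L$. This holds iff there is a $\sigma\in L^\star$ with $h_F(\sigma)=S$ and $L\cap F(S)\subseteq\mathrm{cnt}(\sigma)$, which is arithmetical in $F$ and $L$.

Suppose that $F$ is frugal. Some learner based on $F$ identifies $\mathcal F_e$ iff no set is a limit on two distinct members of $\mathcal F_e$. As in the proof of Proposition 4, some such learner does so with no mind change iff every limit on a member of $\mathcal F_e$ is included in no other member.

Let $\Theta(e,w)$ say that $e$ is a family index, and that there exist a filter $F$ satisfying the relevant arithmetical condition and a map from the runs of $F$ to $\mathbb N$ that is strictly $w$-decreasing under extension. ∎

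**Proposition 16** *If $\mathcal L$ is an indexed family and $\mathrm{dc}(\mathcal L)$ is defined, then $\mathrm{dc}(\mathcal L)<\eta_0$. For every $\gamma<\eta_0$, there is a recursive colouring $c$ such that $\mathrm{dc}(\mathcal L_c)$ is defined and greater than $\gamma$. Both claims also hold for $\mathrm{dc}_0$, with $\mathcal K_c$ in place of $\mathcal L_c$.*

**PROOF.** We treat $\mathrm{dc}$, as the proof for $\mathrm{dc}_0$ is identical.

If $\mathrm{dc}(\mathcal L)$ is defined, Selector wins the $\Sigma^0_3$ game described in the proof of Proposition 13. By Fact 14(2), she has a winning strategy $\pi\in\mathbf L_{\eta_0}$. Choosing the child with the least code in the proof of Proposition 7 gives a sieve that is arithmetical in $\pi$. By Proposition 4, some learner that identifies $\mathcal L$ is based on a frugal filter that is arithmetical in $\pi$. Its tree of runs belongs to the admissible set $\mathbf L_{\eta_0}$, and so has rank smaller than $\eta_0$.

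Suppose that the second claim fails. Then some infinite $\delta<\eta_0$ exceeds all defined values $\mathrm{dc}(\mathcal L_c)$ with $c$ recursive. Let $w\in\mathbf L_{\eta_0}$ be a well-ordering of $\mathbb N$ of type $\delta$. Let $E$ be a $\Game\Sigma^0_3$ set whose complement is not $\Game\Sigma^0_3$. Take $c_e$ as in Property 9, and a recursive $f$ such that $f(e)$ is a family index for $\mathcal L_{c_e}$. By Proposition 12 and Property 15,

$$E=\{e:\Theta(f(e),w)\}.$$

So $E$ is $\Sigma^1_1$ in $w$ and belongs to $\mathbf L_{\eta_0}$. Then so does its complement, which contradicts Fact 14(3). ∎

It follows that frugal learners may need very strong oracles. The next corollary applies for instance to Kleene's $\mathcal O$ and all its finitely iterated hyperjumps.

**Corollary 17** *For every $Y\subseteq\mathbb N$ in $\mathbf L_{\eta_0}$, some indexed family of finite sets is frugally learnable, but not by means of a frugal filter computable in $Y$.*

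**PROOF.** Choose an admissible $\alpha<\eta_0$ with $Y\in\mathbf L_\alpha$. Well founded trees computable in $Y$ have rank smaller than $\alpha$. Apply Proposition 16 with $\gamma=\alpha$. ∎

By Proposition 9 of [18], the hierarchy of DC complexities is strict on the recursive ordinals. Higher up, it pauses and then resumes, as the halting times of infinite time Turing machines do [12]:

**Proposition 18** *There is an infinite ordinal $\gamma<\eta_0$ such that:*

- *every indexed family $\mathcal L$ with $\mathrm{dc}(\mathcal L)<\gamma^2$ satisfies $\mathrm{dc}(\mathcal L)<\gamma$;*
- *for some indexed family $\mathcal L$, $\mathrm{dc}(\mathcal L)$ is defined and greater than $\gamma^2$.*

**PROOF.** Let $w^2$ denote the lexicographic square of an ordering $w$, coded on $\mathbb N$. Let $\Phi(w)$ say that $w$ is a well-ordering of $\mathbb N$ and that for all $e$, $\Theta(e,w^2)$ implies $\Theta(e,w)$. This statement is built from $\Sigma^1_1$ statements by connectives and number quantifiers. So $\mathbf L_\lambda$ evaluates it correctly whenever $\lambda$ is a limit of admissible ordinals.

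There is a well-ordering $w$ of $\mathbb N$ of type $\eta_0$ in $\mathbf L_{\beta_0}$, and $\Phi(w)$ holds by Proposition 16. By Fact 14(1), $w\in\mathbf L_\lambda$ for some limit of admissible ordinals $\lambda<\beta_0$. Hence $\mathbf L_{\beta_0}$ satisfies the $\Sigma_1$ sentence

$$\text{"there is a limit of admissible ordinals }\lambda\text{ such that }\mathbf L_\lambda\models\exists w\,\Phi(w)\text{."}$$

So does $\mathbf L_{\eta_0}$. Thus $\Phi(w')$ holds for some $w'\in\mathbf L_{\eta_0}$, and the type $\gamma$ of $w'$ satisfies the first claim. By admissibility, $\gamma$ and $\gamma^2$ are smaller than $\eta_0$. The second claim follows from Proposition 16. ∎

## 6 Relationships with mind changes, fat texts and forgetting

Three ways of reducing data consumption are considered in [18]: accepting mind changes, learning from fat texts, and allowing the learner to delete stored data. Any one of them can reduce the costs found above to two data:

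**Proposition 19** *For every $\gamma<\eta_0$, there is an indexed family $\mathcal K$ of finite sets such that:*

- *$\mathrm{dc}_0(\mathcal K)$ is defined and greater than $\gamma$;*
- *some computable learner that stores at most two data identifies $\mathcal K$ with at most one mind change;*
- *some computable learner that stores at most two data identifies $\mathcal K$ from fat texts with no mind change;*
- *some computable learner that may delete stored data, and never holds more than two, identifies $\mathcal K$ with no mind change.*

*No indexed family satisfies the first condition for any $\gamma\geq\eta_0$.*

**PROOF.** The first condition and the final claim follow from Proposition 16, taking $\mathcal K=\mathcal K_c$ for a suitable recursive $c$. We describe the three learners.

The first learner stores the first tag it reads. If that tag is $t^0$, it also stores $t^1$ should it appear. It conjectures $Q_t$ when it holds only $t^0$, and $R_t$ when it holds $t^1$.

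The second learner also stores the first tag it reads. If that tag is $t^0$, it stores the first member of $\Delta_t\cup\{t^1\}$ that it reads afterwards. There is one if the text is fat. It conjectures $R_t$ when it holds $t^1$, and $Q_t$ when it holds $t^0$ and a member of $\Delta_t$.

The third learner holds at most one tag and one record. It keeps the first tag it reads, except that it replaces $t^0$ by $t^1$ should the latter appear. It keeps the first record it reads, and replaces its record whenever one with a greater date appears. It conjectures by the same rule as the second learner, and stops changing its memory once it has made a conjecture. The records of greatest date in $Q_t$ are the members of $\Delta_t$, and $R_t$ is disjoint from $\Delta_t$. So the learner is correct on all texts for members of $\mathcal K$. ∎

On fat texts, data consumption returns to the level of mind change complexity for all indexed families:

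**Proposition 20** *The set of family indexes $e$ such that $\mathrm{dc}_{\rm fat}(\mathcal F_e)$ is defined is $\Pi^1_1$-complete. Whenever it is defined, $\mathrm{dc}_{\rm fat}(\mathcal F_e)$ is a recursive ordinal.*

**PROOF.** In the weak stack game the stack grows in every round. With moves coded as in Proposition 13, Selector therefore wins iff Spoiler is the first to break a rule. For a family index this is a $\Sigma^0_1$ condition. Having a winning strategy for such a condition is a $\Pi^1_1$ property [19], and a winning strategy can be chosen hyperarithmetical [4]. Propositions 4 and 7 then give membership in $\Pi^1_1$. As in Proposition 16, they also give a hyperarithmetical frugal filter, whose tree of runs has recursive rank.

For hardness, let $U$ be a recursive tree, and let $\mathcal L$ consist of the sets $\{v:v\subseteq u\}$ for $u\in U$. If $U$ is well founded, a frugal learner stores each node of $U$ that properly extends all stored nodes, and conjectures the set of initial segments of the longest one. If $U$ has an infinite branch, Spoiler wins the weak game by always choosing two distinct languages along that branch that include the content of the stack. So the $\Pi^1_1$-complete problem of well-foundedness reduces to our set. ∎

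## 7 Conclusion

Mind changes and stored data can both be counted by ordinals, but for indexed families the two counts have very different ranges. Optimal mind change bounds stay below $\omega_1^{ck}$. Optimal DC complexities are cofinal in $\eta_0$, even when they only measure the cost of avoiding a single mind change. Proposition 20 shows that the difference is due to data that may not be presented again.

Two questions remain. We have not located the first gap in the hierarchy of DC complexities. We have also not determined the complexity of learnability when stored data may be deleted, as in the generalized model of [18]. Proposition 19 shows that this will need a different construction.

## References

[1] Angluin, D.: *Inductive inference of formal languages from positive data.* Information and Control 45(2): 117–135 (1980)

[2] Barwise, J.: *Admissible Sets and Structures.* Springer-Verlag (1975)

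[3] Beros, A.: *Learning theory in the arithmetic hierarchy.* Journal of Symbolic Logic 79(3): 908–927 (2014)

[4] Blass, A.: *Complexity of winning strategies.* Discrete Mathematics 3: 295–300 (1972)

[5] Bousquet, O., Hanneke, S., Moran, S., van Handel, R., Yehudayoff, A.: *A theory of universal learning.* arXiv:2011.04483 (2020)

[6] Cachat, T., Duparc, J., Thomas, W.: *Solving pushdown games with a $\Sigma_3$ winning condition.* In Proc. of Computer Science Logic. Springer-Verlag, LNCS 2471 (2002)

[7] Carlucci, L., Jain, S., Stephan, F.: *Learning with ordinal-bounded memory from positive data.* Journal of Computer and System Sciences 78(5): 1623–1636 (2012)

[8] Coquand, T.: *A semantics of evidence for classical arithmetic.* Journal of Symbolic Logic 60(1): 325–337 (1995)

[9] Davis, M.: *Infinite games of perfect information.* In Advances in Game Theory. Princeton University Press, pp. 85–101 (1964)

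[10] Doskoč, V.: *Confident iterative learning in computational learning theory.* Manuscript, Vienna University of Technology

[11] Gold, E. M.: *Language identification in the limit.* Information and Control 10: 447–474 (1967)

[12] Hamkins, J. D., Lewis, A.: *Infinite time Turing machines.* Journal of Symbolic Logic 65(2): 567–604 (2000)

[13] Kinber, E., Stephan, F.: *Language learning from texts: mind changes, limited memory and monotonicity.* Information and Computation 123(2): 224–241 (1995)

[14] Kleinberg, J., Mehrotra, A., Saberi, A., Velegkas, G.: *On language generation in the limit with bounded memory.* arXiv:2605.30324 (2026)

[15] Kötzing, T., Seidel, K.: *Learning languages in the limit from positive information with finitely many memory changes.* arXiv:2010.04782 (2020)

[16] Lange, S., Zeugmann, T.: *Incremental learning from positive data.* Journal of Computer and System Sciences 53(1): 88–103 (1996)

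[17] Luo, W., Schulte, O.: *Mind change efficient learning.* Information and Computation 204(6): 989–1011 (2006)

[18] Martin, E., Sharma, A., Stephan, F.: *On the data consumption benefits of accepting increased uncertainty.* Theoretical Computer Science 382(3): 170–182 (2007). Preliminary version in Proc. of ALT 2004

[19] Moschovakis, Y. N.: *Descriptive Set Theory, Second Edition.* American Mathematical Society (2009)

[20] Welch, P. D.: *$G_{\delta\sigma}$-games and generalized computation.* arXiv:1509.09135 (2015)
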